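# A SHORT PROOF OF THE TIME-SPACE TRADEOFF FOR GAUSSIAN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Kernel Density Estimation (KDE) data-structure approximates the average kernel value $\mu$ between a query and a dataset to within a factor $1\pm\epsilon$. For the Gaussian kernel, recent work achieves space $1/\mu^{1+\delta}$ and query time $1/\mu^{\xi(\delta)}$ for every $\delta\ge0$, where $\xi(\delta)$ is the value of a max-min-max problem. Its proof combines two near neighbor data-structures with a chain of reductions to the sphere. We give a self-contained proof whose only geometric ingredient is an elementary estimate for the intersection of two balls. The exponent $\zeta(\delta)$ that we obtain is at most $\xi(\delta)$ for every $\delta$, and it can be computed by hand. It equals $(21\sqrt3-36)/2\approx0.1865$ for linear space, and it is below $0.051$ for space $1/\mu^{4.15}$. It is also at most $1/(4+4\delta)$, so it tends to zero, whereas $\xi$ levels off near $0.05$.

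## 1 INTRODUCTION

In the Gaussian KDE problem we preprocess a set $\mathcal P$ of $n$ points in $\mathbb R^d$. On receiving a query $\mathbf q$, we must return, with probability $0.9$, a $1\pm\epsilon$ approximation of

$$\mu^*=\frac1n\sum_{\mathbf p\in\mathcal P}K(\mathbf p,\mathbf q),\qquad K(\mathbf p,\mathbf q)=e^{-\|\mathbf p-\mathbf q\|^2/(2\sigma^2)}.$$

As usual, a number $\mu$ with $\mu^*\le\mu\le4\mu^*$ is given. In this introduction we omit factors depending on $d$ and $\epsilon$, and $o(1)$ terms in exponents.

Random sampling answers a query in time $1/\mu$. Charikar & Siminelakis (2017) reduced this to $1/\sqrt\mu$ using locality sensitive hashing (LSH). Charikar et al. (2020) reached $1/\mu^{0.25}$ with data-independent hashing and $1/\mu^{0.173}$ with data-dependent hashing, both in space about $1/\mu$. The paper *Faster Kernel Density Estimation via Hashing Based Time-Space Tradeoffs*, cited below as [FKDE], then used asymmetric hashing to trade space for query time. We reprove its main theorem from first principles.

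### 1.1 OUR CONTRIBUTIONS

**Theorem 1.** *(Informal) For every $\delta\ge0$, Gaussian KDE can be solved in space $1/\mu^{1+\delta}$ and query time $1/\mu^{\zeta(\delta)}$, where*

$$\sqrt{\zeta(\delta)}=\max_{z\in[0,1]}F(z),\qquad F(z)=\frac{2\sqrt{z(1-z)}-(1-z)\sqrt{z+\delta}}{1+z}.\tag{1}$$

*The exponent $\zeta(\delta)$ is at most the exponent $\xi(\delta)$ of [FKDE], and at most $1/(4+4\delta)$.*

The formal statement is Theorem 8, which implies [FKDE, Theorem 16] in full. Corollary 9 evaluates the maximum in (1) and recovers the two headline bounds of that paper without a computer search.

### 1.2 TECHNICAL OVERVIEW

The proof in [FKDE] starts from the weighted estimator of Charikar et al. (2020). It moves the data to a sphere by dimension reduction, diameter reduction and a lifting map. There it applies the Gaussian filter tree of Andoni et al. (2017), whose analysis needs bivariate Gaussian tail estimates. The extreme distance scales require a second data-structure, built on the LSH of Andoni & Indyk (2008). Our proof invokes none of these results. It has three steps.

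**KDE as counting.** Give each sampled point $\mathbf p$ a uniform threshold $\tau\in[0,1]$, and call it a *hit* if $K(\mathbf p,\mathbf q)\ge\tau$. The number of hits is binomial with success probability $\mu^*$, so it suffices to find them all. The thresholds are drawn in advance, so we know from how far away each point must be found.

**Hashing with two radii.** Project to a low dimension and scatter random centers there. A data point selects the centers within one radius, and a query selects those within another. A hash key is a tuple of centers from independent copies of this experiment. Collisions are governed by the intersection of two balls, which lies in a smaller ball and contains a cone. These two inclusions give all the geometric estimates we need.

**Intermediate distances.** A query also collides with points that are too far to be hits but have kernel value above $\mu$. These points cause the nested optimization in [FKDE]. We let every scale use the full space and query budgets. A rescaling of (1) then handles all intermediate distances at once (Lemma 6).

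### 1.3 RELATED WORK

Sampling at geometric rates and retrieving the relevant samples by hashing is the plan of Charikar et al. (2020). Our thresholds are a rejection sampling version of it. The idea of using asymmetric hashing in that plan belongs to [FKDE], and the function $F$ is a rewriting of a constraint that appears there.

Our hash table also combines known ideas. Projecting to dimension about $\log^{2/3}n$ and covering with random balls is due to Andoni & Indyk (2008), and Wei (2019) uses balls as filters. Filters with a product structure appear in Becker et al. (2016) and Christiani (2017). Unequal treatment of insertions and queries was developed by Panigrahy (2006), Kapralov (2015), Laarhoven (2015), Christiani (2017) and Andoni et al. (2017). Becchetti et al. (2026) give a recent exposition of the spherical case. What we add is the direct analysis by two balls, the rescaling argument and the explicit exponent.

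## 2 PRELIMINARIES

### 2.1 BASIC SETUP

**Definition 2** (Setup). Fix $\delta\ge0$, and let $\epsilon\in(0,1)$. The query $\mathbf q$ is independent of the randomness of the data-structure, and $\mu^*\le\mu\le4\mu^*$. Put $N=1/\mu$ and $L=\ln N$, and rescale space so that

$$K(\mathbf p,\mathbf q)=N^{-\|\mathbf p-\mathbf q\|^2}.$$

Asymptotic notation refers to $N\to\infty$ and is uniform in all parameters except $\delta$. We may assume that $N$ is large, since for bounded $N$ a random sample of size $O(\epsilon^{-2})$ solves the problem. The notation $\widetilde O$ hides a factor $d\log(2/\epsilon)$. We use the customary model, with unit-cost real arithmetic, random sampling and hash dictionaries.

We write $\zeta=\zeta(\delta)$. Since $F(1)=0$ and $F\le1$, we have $0\le\zeta\le1$.

### 2.2 THE INTERSECTION OF TWO BALLS

Set

$$k=\lceil L^{2/3}\rceil,\qquad \ell=L/k,\qquad W=k/(2\ell).$$

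Then $e^{k\ell}=N$, $\ell^2\le k$, $W\to\infty$ and $k^{O(k)}=N^{o(1)}$.

A *$t$-ball* is a set $\{\mathbf w\in\mathbb R^k:\|\mathbf w-\mathbf c\|^2\le W+t\}$. Let $\operatorname{vol}$ be Lebesgue measure, normalized so that a $0$-ball has volume $1$. For every real $t$,

$$\operatorname{vol}(t\text{-ball})=\max\{0,1+t/W\}^{k/2}\le e^{\ell t}.\tag{2}$$

**Lemma 3.** *Let $0\le u,v\le\sqrt W/2$. Let $A$ be a $u^2$-ball and $B$ a $v^2$-ball, with centers at distance $D$.*

*(a) For all $\lambda\in[0,1]$, $\ \operatorname{vol}(A\cap B)\le\exp\big(\ell\,[u^2+\lambda(v^2-u^2)-\lambda(1-\lambda)D^2]\big)$.*

*(b) If $D\le u+v$, then $\operatorname{vol}(A\cap B)\ge1/(4k)$.*

The proof is in Appendix A.

## 3 FRAMEWORK: KDE BY COUNTING HITS

We first specify what we need from hashing.

**Definition 4** (Scale-$x$ table). Let $x\in(0,1]$. A scale-$x$ table is a randomized data-structure that stores labeled points. Given $\mathbf q$, it returns a list of stored points, possibly with repetitions. For every $\mathbf q$ and every stored $\mathbf p$ we require the following.

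1. **Recall.** If $\|\mathbf p-\mathbf q\|^2\le x$, then $\mathbf p$ is listed with probability at least $4^{-k}$.
2. **Collisions.** The expected number of times $\mathbf p$ is listed is at most $N^{\zeta+x+o(1)}\,(K(\mathbf p,\mathbf q)+\mu)$.
3. **Cost.** The expected space is at most $dN^{x+\delta+o(1)}$ per stored point. The expected query time, apart from writing out the list, is at most $dN^{\zeta+o(1)}$.

**Data-structure description.** Let $M=\lceil80/(\epsilon^2\mu)\rceil$, $J=\lfloor L\rfloor$ and $T=\lceil4^k\ln(20M\mu)\rceil$.

---

**Algorithm 1:** KDE PREPROCESS

1. For $i=1,\dots,M$, draw $\mathbf p_i\in\mathcal P$ and $\tau_i\in[0,1]$ uniformly and independently, and keep them.
2. For $j=1,\dots,J$, build $T$ independent scale-$(j/L)$ tables. Each stores those $\mathbf p_i$, labeled by $i$, for which $e^{-j}<\tau_i\le e^{1-j}$.
3. Put the indices $i$ with $\tau_i\le e^{-J}$ in a leftover list.

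---

**Algorithm 2:** KDE QUERY

1. Query every nonempty table with $\mathbf q$. Collect the returned indices and the leftover list.
2. Let $Z$ be the number of distinct collected indices $i$ with $K(\mathbf p_i,\mathbf q)\ge\tau_i$. Return $Z/M$.

---

**Lemma 5.** *Given scale-$x$ tables for all $x\in(0,1]$, Algorithms 1 and 2 return a $1\pm\epsilon$ approximation of $\mu^*$ with probability at least $0.9$. The expected space is $\widetilde O(\epsilon^{-2}N^{1+\delta+o(1)})$ and the expected query time is $\widetilde O(\epsilon^{-2}N^{\zeta+o(1)})$.*

The proof is in Appendix B.

## 4 DATA-STRUCTURE FOR A SINGLE SCALE

**Setting the radii.** Fix $x\in(0,1]$. The two radii come from the query and space budgets in Definition 4:

$$u=\sqrt\zeta,\qquad v=\sqrt{x+\delta}.$$

---

**Algorithm 3:** SCALE-$x$ TABLE

1. For $r=1,\dots,k$, independently draw a $k\times d$ matrix $G_r$ and a Poisson point process $\Pi_r$ on $\mathbb R^k$. The entries of $G_r$ are independent centered Gaussians of variance $(u+v)^2/(kx)$. The intensity measure of $\Pi_r$ is $4k\cdot\operatorname{vol}$.
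2. Let $S_r(\mathbf p)$ be the set of points of $\Pi_r$ in the $v^2$-ball centered at $G_r\mathbf p$. Let $Q_r(\mathbf q)$ be the set of points of $\Pi_r$ in the $u^2$-ball centered at $G_r\mathbf q$.
3. **Insert:** store the label of $\mathbf p$ in a dictionary under every key in $S_1(\mathbf p)\times\dots\times S_k(\mathbf p)$.
4. **Query:** list the labels stored under each key in $Q_1(\mathbf q)\times\dots\times Q_k(\mathbf q)$.

---

Only the part of $\Pi_r$ near the projected data is ever generated, as explained in Appendix C.

**Controlling all distances.** If $\|\mathbf p-\mathbf q\|^2=y$, then

$$\|G_r\mathbf p-G_r\mathbf q\|^2\ \text{ is distributed as }\ hX,\qquad h=\frac{(u+v)^2y}{x},\quad X\sim\frac{\chi^2_k}{k}.\tag{3}$$

The next lemma supplies the value of $\lambda$ for Lemma 3(a). It is the step that dictates formula (1).

**Lemma 6.** *For every $y\ge0$, with $h$ as in (3), there is $\lambda\in[0,1]$ such that*

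$$\lambda(1-\lambda)h\ \ge\ \lambda(v^2-u^2)+\min\{y,1\}-x.\tag{4}$$

**Lemma 7.** *Algorithm 3 is a scale-$x$ table.*

Both proofs are in Appendix C.

## 5 THE RESULTING TRADEOFF

For comparison, the exponent in [FKDE, Theorem 16] is

$$\xi(\delta)=\max_{x\in[0,1]}\ \min_{\rho\ge\rho_q(\delta,x)}\ \max_{y\in[x,1]}\left[y-x+(1-x)\left(\rho-\frac{x}{y(1-x)^2}\Big(\frac{y-x}{\sqrt x}-(y-1)\sqrt\rho\Big)^2\right)\right],\tag{5}$$

where

$$\rho_q(\delta,x)=\left(\frac{\max\{0,\,2\sqrt x-\sqrt{(1-x)(\delta+x)}\}}{1+x}\right)^2.$$

Definition 14 of that paper writes $\rho_q$ in two cases, split at the nonnegative root of $4x=(1-x)(\delta+x)$.

**Theorem 8.** *For every $\delta\ge0$, in the setup of Definition 2, there is a data-structure that returns a $1\pm\epsilon$ approximation of $\mu^*$ with probability at least $0.9$, using*

- *expected query time $\widetilde O\big(\epsilon^{-2}(1/\mu)^{\zeta(\delta)+o(1)}\big)$, and*
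- *expected space $\widetilde O\big(\epsilon^{-2}(1/\mu)^{1+\delta+o(1)}\big)$.*

*Moreover, $\zeta(\delta)\le\xi(\delta)$ and $\zeta(\delta)\le1/(4+4\delta)$.*

**Corollary 9.** *The tradeoff curve of Theorem 8 is*

$$\delta=\frac{z(z^2+6z-3)}{4(1-z)},\qquad \zeta=\frac{z(1-z)(3-z)^2}{4(1+z)^2},\qquad z\in[2\sqrt3-3,\,1).\tag{6}$$

*In particular:*

- *Space exponent $1$ gives query exponent $(21\sqrt3-36)/2=0.18653\ldots$*
- *Space exponents $4.1$ and $4.15$ give query exponents below $0.052$ and $0.051$, respectively.*

Both proofs are in Appendix D. These are the regimes of [FKDE, Theorems 1 and 17]. The figures $0.1865$ and $0.05$ in the latter theorem are rounded numerical values of $\xi$, and our exponents are at most the unrounded ones.

The bound $1/(4+4\delta)$ shows that every positive query exponent is attainable in polynomial space. The plateau in [FKDE] is therefore a feature of its parameter choice, which ties the far radius at every scale to kernel value $\mu$. We do not settle the question, raised there, of constant query time in polynomial space.

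## REFERENCES

[FKDE] Faster kernel density estimation via hashing based time-space tradeoffs. Manuscript.

A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *Communications of the ACM*, 2008.

A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

L. Becchetti, A. Clementi, L. Gualà, E. Natale, L. Pepè Sciarria, and A. Straziota. A tour of locality sensitive filtering on the sphere. arXiv:2604.24323, 2026.

A. Becker, L. Ducas, N. Gama, and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.

M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. *FOCS*, 2020.

M. Charikar and P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.

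T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*, 2017.

M. Kapralov. Smooth tradeoffs between insert and query complexity in nearest neighbor search. *PODS*, 2015.

T. Laarhoven. Tradeoffs for nearest neighbors on the sphere. arXiv:1511.07527, 2015.

R. Panigrahy. Entropy based nearest neighbor search in high dimensions. *SODA*, 2006.

A. Wei. Optimal Las Vegas approximate near neighbors in $\ell_p$. *SODA*, 2019.

## A DEFERRED PROOF FROM SECTION 2

*Proof of Lemma 3.* Let $\mathbf a$ and $\mathbf b$ be the centers of $A$ and $B$.

(a) Put $\mathbf c=(1-\lambda)\mathbf a+\lambda\mathbf b$. Every $\mathbf w\in A\cap B$ satisfies

$$\begin{aligned}\|\mathbf w-\mathbf c\|^2&=(1-\lambda)\|\mathbf w-\mathbf a\|^2+\lambda\|\mathbf w-\mathbf b\|^2-\lambda(1-\lambda)D^2\\&\le W+u^2+\lambda(v^2-u^2)-\lambda(1-\lambda)D^2.\end{aligned}$$

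Now apply (2).

(b) Choose coordinates in which $\mathbf a=-u'\mathbf e_1$ and $\mathbf b=v'\mathbf e_1$, with $0\le u'\le u$ and $0\le v'\le v$. Both balls contain the disc $\{\mathbf w:w_1=0,\ \|\mathbf w\|^2\le W\}$ and the point $\frac12\sqrt W\,\mathbf e_1$. By convexity, both contain the cone with this base and apex.

If the disc has $(k-1)$-dimensional measure $\alpha$, the cone has Lebesgue measure $\alpha\sqrt W/(2k)$. The $0$-ball centered at the origin lies in a cylinder of measure $2\alpha\sqrt W$. The ratio of these two quantities is $1/(4k)$. $\square$

## B DEFERRED PROOF FROM SECTION 3

*Proof of Lemma 5.* **Accuracy.** Call $i$ a hit if $K(\mathbf p_i,\mathbf q)\ge\tau_i$. The number $H$ of hits is binomial with parameters $M$ and $\mu^*$. By Chebyshev's inequality,

$$\Pr\big[|H-M\mu^*|>\epsilon M\mu^*\big]\le\frac1{\epsilon^2M\mu^*}\le\frac1{20}.$$

Hits in the leftover list are always collected. A hit stored at scale $x=j/L$ has $K(\mathbf p_i,\mathbf q)>e^{-j}=N^{-x}$, so $\|\mathbf p_i-\mathbf q\|^2\le x$. Given the sample, all $T$ tables miss it with probability at most $(1-4^{-k})^T\le1/(20M\mu)$. The expected number of missed hits is thus at most $M\mu^*/(20M\mu)\le1/20$. Hence $\Pr[Z\ne H]\le1/20$, and the total failure probability is at most $0.1$.

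**Space.** There are at most $JT\le N^{o(1)}\log(2/\epsilon)$ tables. An index belongs to a given scale-$x$ table with probability at most $e^{1-j}=eN^{-x}$. That table therefore takes expected space at most

$$M\cdot eN^{-x}\cdot dN^{x+\delta+o(1)}=d\,\epsilon^{-2}N^{1+\delta+o(1)}.$$

The sample itself takes space $O(dM)$.

**Query time.** Since $\mathbf p_i$ is independent of $\tau_i$ and $\mathbb E\,K(\mathbf p_i,\mathbf q)=\mu^*$, the list returned by a scale-$x$ table has expected length at most

$$M\cdot eN^{-x}\cdot N^{\zeta+x+o(1)}(\mu^*+\mu)=\epsilon^{-2}N^{\zeta+o(1)}.$$

The leftover list has expected length $Me^{-J}\le eM\mu=O(\epsilon^{-2})$. Each list entry costs $O(d)$ time, and each table costs a further $dN^{\zeta+o(1)}$. Summing over the tables gives the claim. $\square$

## C DEFERRED PROOFS FROM SECTION 4

*Proof of Lemma 6.* For $y\le x$, take $\lambda=0$. For $y>1$, take the $\lambda$ that works for $y=1$, since increasing $y$ beyond $1$ can only increase the left side of (4).

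Now let $x<y\le1$ and put $z=x/y$. Then $h=(u+v)^2/z\ge|v^2-u^2|$, so $\lambda=\frac12-\frac{v^2-u^2}{2h}$ lies in $[0,1]$. For this $\lambda$,

$$\lambda(1-\lambda)h-\lambda(v^2-u^2)=\frac{(h-v^2+u^2)^2}{4h}=\frac{\big((1+z)u+(1-z)v\big)^2}{4z}.\tag{7}$$

As $y\le1$, we have $u\ge\sqrt y\,u$ and $v=\sqrt{yz+\delta}\ge\sqrt y\sqrt{z+\delta}$. Also $u\ge F(z)$ by (1). Therefore

$$(1+z)u+(1-z)v\ \ge\ \sqrt y\,\Big((1+z)u+(1-z)\sqrt{z+\delta}\Big)\ \ge\ 2\sqrt{yz(1-z)}.$$

So (7) is at least $y(1-z)=y-x$. $\square$

*Proof of Lemma 7.* Let $y=\|\mathbf p-\mathbf q\|^2$ and $C_r=|S_r(\mathbf p)\cap Q_r(\mathbf q)|$. The point $\mathbf p$ is listed exactly $C_1\cdots C_k$ times, and the factors are independent. Given $G_r$, the variable $C_r$ is Poisson with mean $4k\operatorname{vol}(A\cap B)$, where $A$ and $B$ are the balls around $G_r\mathbf q$ and $G_r\mathbf p$. Lemma 3 applies for large $N$, because $u^2,v^2\le1+\delta$ and $W\to\infty$. By (3), we may write $D^2=hX$.

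**Recall.** If $y\le x$ and $X\le1$, then $D\le u+v$, so the Poisson mean is at least $1$ by Lemma 3(b). By the central limit theorem, $\Pr[X\le1]\to1/2$. For large $N$ we obtain

$$\Pr[C_r\ge1]\ge(1-1/e)\Pr[X\le1]\ge1/4.$$

Thus $\mathbf p$ is listed with probability at least $4^{-k}$.

**Collisions.** Take $\lambda$ from Lemma 6, and let $s$ be the right side of (4), so that $|s|\le2+\delta$. The moment generating function of $\chi_k^2$ and the bound $\ell^2\le k$ give

$$\mathbb E\,e^{-\ell\lambda(1-\lambda)hX}\le\mathbb E\,e^{-\ell sX}=(1+2\ell s/k)^{-k/2}=e^{-\ell s+O(\ell^2/k)}=O(e^{-\ell s}).$$

This is valid for either sign of $s$, since $\ell/k\to0$. By Lemma 3(a),

$$\mathbb E\,C_r\le O(k)\,e^{\ell[u^2+\lambda(v^2-u^2)-s]}=O(k)\,e^{\ell[\zeta+x-\min\{y,1\}]}.$$

Multiplying over $r$ gives $N^{\zeta+x+o(1)}N^{-\min\{y,1\}}$. Finally, $N^{-\min\{y,1\}}\le K(\mathbf p,\mathbf q)+\mu$.

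**Cost.** By (2) and independence, a stored point has at most $(4ke^{\ell v^2})^k=N^{x+\delta+o(1)}$ keys in expectation. Likewise, a query has at most $(4ke^{\ell u^2})^k=N^{\zeta+o(1)}$. A key consists of $k$ pointers, and storing or applying the matrices costs $O(k^2d)$.

It remains to compute $S_r$ and $Q_r$. Partition $\mathbb R^k$ into grid cubes of side $\sqrt{W/k}$. Each cube fits in a $0$-ball, so it holds at most $4k$ points of $\Pi_r$ in expectation. Our balls have radius at most $2\sqrt W$, so the bounding box of each meets at most $(4\sqrt k+2)^k=N^{o(1)}$ cubes.

An insertion scans these cubes. On the first visit to a cube, it samples $\Pi_r$ there and saves the result in a dictionary. This gives the correct distribution, because a Poisson process is independent on disjoint sets. A query scans its own cubes and skips those that were never sampled. Centers in a skipped cube occur in no stored key, so the returned list is unaffected. The expected extra time and space per operation is $N^{o(1)}$. $\square$

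## D DEFERRED PROOFS FROM SECTION 5

*Proof of Theorem 8.* Lemmas 5 and 7 give the data-structure.

To compare exponents, fix $x\in(0,1)$ and put $y=1$ in (5). The bracket becomes $(1-x)\rho$, which is at least

$$(1-x)\rho_q(\delta,x)=\max\{0,F(x)\}^2.$$

Taking the supremum over $x$ gives $\xi(\delta)\ge\zeta(\delta)$.

For the last bound, let $z\in(0,1]$. The AM-GM inequality gives $2\sqrt{z(1-z)}\le(1-z)\sqrt{z+\delta}+z/\sqrt{z+\delta}$. Using also $1+z\ge2\sqrt z$ and $z+\delta\ge z(1+\delta)$, we get

$$F(z)\le\frac{z}{(1+z)\sqrt{z+\delta}}\le\frac1{2\sqrt{1+\delta}}.$$

Since $F(0)\le0$, the claim follows. $\square$

*Proof of Corollary 9.* We have $F(0)\le0=F(1)$, and $F$ is positive just below $1$. Its maximum is therefore attained at an interior critical point. With $a=\sqrt{z(1-z)}$ and $b=2\sqrt{z+\delta}$, differentiation gives

$$(1+z)^2F'(z)=\frac{1-3z}{a}+b-\frac{1-z^2}{b}=\frac1b\left(b-\frac{z(1+z)}a\right)\left(b+\frac{(1-z)^2}a\right).$$

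So $F'(z)=0$ exactly when $b=z(1+z)/a$, which rearranges to the first equation of (6). The right side of that equation is negative on $(0,2\sqrt3-3)$, and it increases from $0$ to $\infty$ on $[2\sqrt3-3,1)$. Hence the critical point is unique. At that point $F(z)=a(3-z)/(2(1+z))$, which gives the second equation.

Substituting $z=2\sqrt3-3$ yields $\zeta(0)=(21\sqrt3-36)/2$. The value $z=0.824$ gives $\delta<3.08$ and $\zeta<0.052$. The value $z=0.826$ gives $\delta<3.14$ and $\zeta<0.051$. The stated bounds follow because $\zeta$ is non-increasing in $\delta$ by (1). $\square$
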